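# A Logarithmic Cost Guarantee for the Robust Gittins Index, and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the discounted multi-armed bandit in which an adversary who observes all arms selects each transition law from a given ambiguity set. The robust Gittins index policy is known to be suboptimal for this problem. We show that if the one-period costs lie in $[1,K]$, its worst-case cost is at most $1+\ln K$ times the optimum, for any number of arms, discount factor and ambiguity sets. We then show that this guarantee is close to the best available. For every fixed discount factor there are three-armed instances on which every priority rule loses a factor $\Omega(\ln K)$. Unless PSPACE = BPP, no polynomial-time policy of any kind guarantees a factor $O((1+\ln K)^{1-\epsilon})$ for any $\epsilon>0$. This holds for every fixed rational discount factor and for relative entropy balls of any fixed positive radius. For polyhedral ambiguity sets, under the randomized exponential time hypothesis, the same conclusion holds even when $K$ is at most the number of states.

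Keywords: multi-armed bandit; Gittins index; robust Markov decision processes; approximation guarantees; computational complexity.

## 1. Introduction

Gittins [7] showed that the multi-armed bandit (MAB) problem can be solved one arm at a time: each state receives an index, and it is optimal to pull an arm with the best index. Caro and Das Gupta [3] studied the robust MAB (RMAB) problem, in which an adversary called *nature* chooses the transition probabilities from ambiguity sets. They constructed a robust Gittins index and found that the resulting robust index (RI) policy is not optimal, because nature's choice for one arm can depend on the others. Both RI and their Lagrangian index (LI) policy performed well in a project selection experiment. This leaves two questions. How much can the RI policy lose in general? Can some other tractable policy do much better?

In this paper we answer both questions when performance is measured by cost. This includes the regret of a reward problem relative to its largest reward. For costs in $[1,K]$, our contributions are: 1) we bound the optimal cost and the cost of the RI policy using only single-arm problems, and deduce that RI is within a factor $1+\ln K$ of optimal; 2) for each fixed discount factor, we show that every priority rule can lose a factor $\Omega(\ln K)$, even if it is tailored to the instance; 3) we show that the LI policy can lose a factor $\Omega(K)$ when the discount factor is $1-1/K$; and 4) as our main result, we show that no polynomial-time policy guarantees a factor $O((1+\ln K)^{1-\epsilon})$ unless PSPACE = BPP. Under that assumption, Gittins's theorem therefore survives in a computational form: the index policy has almost the best cost guarantee, as a function of $K$, among all efficient policies.

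The closest work besides [3] is by Kim and Lim [10] and Cohen and Treetanthiploet [5]. The former penalize nature's deviations and derive performance bounds for a robust index from dynamic programming duality. The latter prove an index theorem under a relaxed notion of optimality. We are not aware of a published approximation ratio or inapproximability result for the model of [3]. Suilen and Pérez [14] solve state-action rectangular robust Markov decision processes with polyhedral ambiguity in time polynomial in their explicit description, but for an RMAB that description is exponential in the number of arms. The PSPACE-hardness result of Papadimitriou and Tsitsiklis [12] concerns restless bandits, whereas our arms are frozen when they are not pulled.

Our upper bound adapts the prevailing charge argument of Weber [15] and the retirement problem of Whittle [16]. Whittle's integral, which also bounds bandit superprocesses [2, 4], multiplies the derivatives of the single-arm values. We multiply the normalized values themselves. Our lower bounds start from the fact that nested worst-case expectations depend on the order of nesting (see Example 3.9 in [5]). We amplify this effect with families of sets that have small intersections, in the spirit of the use of dispersers for the clique problem [17].

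## 2. Model Formulation

There are $N$ arms and a discount factor $\delta\in(0,1)$. Arm $n$ has a finite state space $\mathcal S_n$. Each state $i\in\mathcal S_n$ has a cost $C_n(i)\ge0$ and a nonempty compact set $\mathcal U_n(i)$ of distributions on $\mathcal S_n$. In each period $t=0,1,\dots$ the controller pulls one arm and pays the cost of its state. Nature, knowing the history and the arm pulled, selects the law of that arm's next state from its ambiguity set. The other arms do not move. We write $Z(t)=(Z_1(t),\dots,Z_N(t))$ for the state in period $t$.

Policies may be randomized and history dependent. Let $V^\pi(s)$ be the supremum, over nature's strategies, of the expected discounted cost of policy $\pi$ from state $s$, and let $V(s)=\inf_\pi V^\pi(s)$. By Iyengar [9] and Nilim and El Ghaoui [11], $V$ is the unique solution of

$$V(s)=\min_{n}\Big\{C_n(s_n)+\delta\max_{p\in\mathcal U_n(s_n)}\sum_{j\in\mathcal S_n}p(j)V(s_{-n},j)\Big\},\tag{1}$$

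where $(s_{-n},j)$ is $s$ with coordinate $n$ replaced by $j$. The right side of (1) is a monotone contraction. The model of [3] with rewards $R_n$ corresponds to $C_n=R_{\max}-R_n$.

Throughout, $K$ is the largest cost and $B=K/(1-\delta)$. A policy has *ratio* $\alpha$ on an instance with initial state $s$ if $V^\pi(s)\le\alpha V(s)$. When the costs lie in $[1,K]$, every policy has ratio $K$.

A *priority rule* ranks the states of all arms in a fixed strict order and pulls the arm whose current state ranks first. A *polynomial-time policy* is a possibly randomized algorithm that receives the instance and the history, and returns the next arm in time polynomial in their length. The arms are listed explicitly, with numbers in binary.

Our hardness results use two ambiguity models. In the *entropy model*, used in [3], each state has a point estimate $\bar p$ and the ambiguity set $\{p:\sum_jp(j)\ln(p(j)/\bar p(j))\le\beta\}$, with the same radius $\beta>0$ in all states. In the *free-choice model*, each ambiguity set is either a single distribution or the set of all distributions on a given set of successors.

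## 3. Robust Index Policy

Consider arm $n$ alone, with the option to retire by paying $g\ge0$. Its value satisfies

$$\Psi_n(i,g)=\min\{g,Q_n(i,g)\},\qquad Q_n(i,g)=C_n(i)+\delta\max_{p\in\mathcal U_n(i)}\sum_jp(j)\Psi_n(j,g).\tag{2}$$

Value iteration shows that $0\le\Psi_n\le g$ and that $\Psi_n$ is nondecreasing and 1-Lipschitz in $g$. Hence $Q_n(i,g)-g$ is continuous and strictly decreasing. It has a unique root $\gamma_n(i)$, which lies in $[0,B]$. We have $\Psi_n(i,g)=g$ for $g\le\gamma_n(i)$ and $\Psi_n(i,g)=Q_n(i,g)$ for $g\ge\gamma_n(i)$.

The robust Gittins index of [3] equals $R_{\max}-(1-\delta)\gamma_n(i)$. Thus the RI policy pulls an arm with the smallest $\gamma_n(Z_n(t))$, with ties broken arbitrarily. For $g>0$ define

$$F(s,g)=\prod_{n=1}^N\frac{\Psi_n(s_n,g)}{g}\in[0,1].$$

**Proposition 1.** *For every instance and every state $s$,*

$$\sup_{g>0}\,gF(s,g)\le V(s)\le V^{RI}(s)\le\int_0^BF(s,g)\,dg.$$

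*If the policy uses fixed estimates $\hat\gamma_n(i)\in[\gamma_n(i),\gamma_n(i)+\eta]$ in place of the indices, the last bound increases by at most $\eta/(1-\delta)$.*

*Proof.* Let $G_t=\max_{t'\le t}\min_n\gamma_n(Z_n(t'))$.

Claim 1: $gF(s,g)\le V(s)$.

Fix an arm $n$ and put $P=\prod_{n'\ne n}\Psi_{n'}(s_{n'},g)/g$. Since $P\le1$ and $C_n\ge0$,

$$C_n(s_n)+\delta\max_{p\in\mathcal U_n(s_n)}\sum_jp(j)\,gF((s_{-n},j),g)\ \ge\ P\,Q_n(s_n,g)\ \ge\ gF(s,g).$$

So applying the operator in (1) does not decrease $gF(\cdot,g)$. Its iterates increase to $V$, which proves the claim.

Claim 2: Under any policy and any strategy of nature, $(1-\delta)\,\mathbb E\sum_t\delta^tG_t\le\int_0^BF(s,g)\,dg$.

For $p\in\mathcal U_n(i)$, the quantity $\delta\sum_jp(j)\Psi_n(j,g)$ is at most $g$ and at most $Q_n(i,g)$, hence at most $\Psi_n(i,g)$. Therefore $\delta^tF(Z(t),g)$ is a nonnegative supermartingale. Let $\tau(g)$ be the first period in which all indices are at least $g$. In that period $F=1$, so optional stopping gives $\mathbb E\,\delta^{\tau(g)}\le F(s,g)$, where $\delta^\infty=0$. Since $G_t\ge g$ exactly when $t\ge\tau(g)$,

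$$(1-\delta)\sum_t\delta^tG_t=\int_0^B\delta^{\tau(g)}\,dg.$$

Taking expectations proves the claim.

Claim 3: Against any strategy of nature, the expected cost of the policy based on $\hat\gamma$ is at most $(1-\delta)\,\mathbb E\sum_t\delta^tG_t+\eta/(1-\delta)$.

Define $\hat G_t$ as $G_t$ with $\hat\gamma$ in place of $\gamma$, so that $\hat G_t\le G_t+\eta$. Let $n_t$ be the arm pulled in period $t$, let $c_t$ be the cost paid, and put

$$Y_t=\Psi_{n_t}(Z_{n_t}(t),\hat G_t),\qquad Y_t'=\Psi_{n_t}(Z_{n_t}(t+1),\hat G_t).$$

The pulled arm has index at most $\hat G_t$, so (2) gives $\mathbb E[c_t+\delta Y'_t]\le\mathbb EY_t$.

We show by induction that in period $t$ every arm other than $n_t$ has estimate at least $\hat G_t$, and that

$$Y_{t+1}\le Y_t'+\hat G_{t+1}-\hat G_t+\eta.\tag{3}$$

The first assertion is clear for $t=0$. Suppose it holds in period $t$. If the new estimate of arm $n_t$ is below $\hat G_t$, that arm is pulled again, $\hat G_{t+1}=\hat G_t$ and $Y_{t+1}=Y'_t$. Otherwise all estimates are now at least $\hat G_t$, and $\hat G_{t+1}$ is their minimum. In that case $Y_{t+1}\le\hat G_{t+1}$, while

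$$Y_t'\ge\min\{\hat G_t,\gamma_{n_t}(Z_{n_t}(t+1))\}\ge\hat G_t-\eta.$$

In both cases (3) holds and the first assertion carries over to period $t+1$.

It follows that $\mathbb Ec_t\le\mathbb E[Y_t-\delta Y_{t+1}+\delta(\hat G_{t+1}-\hat G_t)]+\delta\eta$. Multiply by $\delta^t$, sum, and use $Y_0\le\hat G_0$ to obtain

$$\mathbb E\sum_t\delta^tc_t\le(1-\delta)\,\mathbb E\sum_t\delta^t\hat G_t+\frac{\delta\eta}{1-\delta}.$$

The bound $\hat G_t\le G_t+\eta$ gives Claim 3. The three claims prove the proposition. ■

Since $\prod_n(1-a_n)\ge1-\sum_na_n$ for $a_n\in[0,1]$, our lower bound is at least the Lagrangian bound of [3]. In terms of costs, that bound is the maximum over $g$ of

$$\Lambda(g)=g-\sum_n\big(g-\Psi_n(s_n,g)\big).\tag{4}$$

The two sides of Proposition 1 involve the same function $F$, and this yields the guarantee.

**Proposition 2.** *For nonnegative costs,*

$$V^{RI}(s)\le V(s)\Big(1+\ln\frac{B}{V(s)}\Big),$$

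*where the right side is zero if $V(s)=0$. If the costs lie in $[1,K]$, the RI policy has ratio $1+\ln K$, and ratio $1+\eta+\ln K$ with estimates as in Proposition 1.*

*Proof.* Proposition 1 gives $F(s,g)\le\min\{1,V(s)/g\}$. Integrating over $(0,B]$ gives the first statement. For the second, use $V(s)\ge1/(1-\delta)$. ■

For fixed $\delta$, in either ambiguity model, such estimates can be computed in time polynomial in the input size and $\log(1/\eta)$ by bisection and robust value iteration [3, 11]. The RI policy with these estimates is therefore a polynomial-time policy.

## 4. Priority Rules

We now show that a different ranking of the states cannot remove the logarithm.

In the next proof and in Section 5, every pull costs 1 plus a *surcharge*. The surcharge is zero except at designated pulls called *gates*. The *local time* of an arm is the number of times it has been pulled so far, so the current period is the sum of the local times. An arm is *at* a gate if its next pull is that gate. The state of an arm records its local time and the outcomes of its own earlier moves. After its last gate it is absorbed in a state of cost 1.

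**Proposition 3.** *For every $\delta\in(0,1)$ and integer $L\ge1$ there is a three-armed free-choice instance with costs in $[1,K]$, where $K=1+L\delta^{-20L}$, on which every priority rule $\pi$ satisfies $V^\pi(s)\ge\frac{(1-\delta)L}{6}V(s)$. For fixed $\delta$ this factor is $\Omega(\ln K)$.*

*Proof.* Each arm $n$ has two offsets $e_{n1}$ and $e_{n2}$. For $n=1,2$, the first pull draws $e_{nn}$ uniformly from $\{1,\dots,L\}$, and at the second pull nature chooses the arm's other offset from the same set. At the first pull of arm 3, nature chooses $(e_{31},e_{32})$ to be $(0,L)$ or $(L,0)$.

Let $T=3L$. For $j=1,2$, gate $j$ of arm $n$ is the pull at local time $jT+e_{nj}$. Its surcharge is $L\delta^{-3jT-2e_{nj}}$ for $n=1,2$, and $L\delta^{-3jT-2L}$ for $n=3$.

Claim 1: Every priority rule has worst-case cost at least $L$.

Let $j$ be whichever of arms 1 and 2 has the higher-ranked initial state. Then $e:=e_{jj}$ is drawn before arm $3-j$ is ever pulled. Nature sets $e_{3j}=0$ and $e_{3-j,j}=e$. The first pull of a gate $j$, on any arm, occurs no later than period $3jT+2e$ and has surcharge at least $L\delta^{-3jT-2e}$. (If $e$ has not been drawn by then, only arm 3 has been pulled, and both statements hold with $e=L$.) The discounted surcharge is at least $L$.

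Claim 2: $V(s)\le6/(1-\delta)$.

Pull arm 3 once, and let $j$ satisfy $e_{3j}=0$. Pull arm $3-j$ twice, so that $e_{3-j,j}$ is fixed before $e_{jj}$ is drawn. Bring all arms to gate 1. Then bring them to gate 2 one at a time, starting with an arm whose gate 1 is cheapest. Finally, pull forever an arm whose gate 2 is cheapest.

The first pull of a gate $i$ has discounted surcharge $L\delta^{|e_{1i}-e_{2i}|+e_{3i}}$. Its expectation is at most $2/(1-\delta)$ for $i=j$, and at most $L\delta^L$ for $i\ne j$. The other two pulls of a gate 1 occur in period $4T$ or later, so each contributes at most $L\delta^{T-2L}=L\delta^L$. The unit costs total $1/(1-\delta)$, and $L\delta^L\le1/(1-\delta)$. Adding these terms proves the claim. ■

The LI policy of [3] takes a maximizer $g^*$ of (4), fixes nature's optimal responses in (2) at $g^*$, and follows the classical Gittins index for those transitions. Its worst case is exponentially worse than that of RI.

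**Proposition 4.** *For every integer $K\ge6$ there is a four-armed instance with $\delta=1-1/K$ and costs in $[1,K]$ on which $V^{LI}(s)\ge KV(s)/160$.*

*Proof.* Arm 1 always costs 5, so $V(s)\le5K$. Arms 2 and 3 cost 2 for their first $K$ pulls and $K$ thereafter. Arm 4 starts in a state of cost $K$, where nature has two distributions. Under $p$ the arm moves to an absorbing state of cost 3. Under $p'$ it stays with probability $\delta$ and otherwise moves to an absorbing state of cost 1.

For $g\le2K$ we have $\Psi_n(s_n,g)=g$ for all four arms, so $\Lambda(g)=g$. For $g>2K$, arms 2 and 3 give $\Lambda(g)\le g-2(1-\delta^K)(g-2K)<2K$. Hence $g^*=2K$. At this value nature strictly prefers $p$, which gives expected continuation value $2K$ against $2K-1$ for $p'$.

Under $p$ the initial indices of the four arms are $5K$, $2K$, $2K$ and $K+3\delta K=4K-3$. So LI pulls arms 2 and 3 for $2K$ periods, after which their indices are $K^2$. It then pulls arm 4 for as long as that arm stays in its initial state. If nature plays $p'$, the cost is at least $\delta^{2K}K/(1-\delta^2)\ge K^2/32$. ■

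## 5. Polynomial-Time Policies

The instance of Proposition 3 is easy for a policy that can react to arm 3. To rule out all efficient policies, we make the correct order of pulls depend on the solution of a hard game.

### 5.1 Formula Games

A *formula game* has Boolean variables $\xi_1,\dots,\xi_\nu$, which are set in this order in view of both players. It also has a formula $\varphi$, a conjunction of $m$ clauses with three literals each (repetitions are allowed). The controller wins if $\varphi$ ends up true.

Each variable is owned either by the controller or by one of nature's *registers*. A register that owns $j\ge1$ variables is a rooted tree whose leaves all have depth $j$ and whose non-root nodes are labeled with bits. A token starts at the root. When one of the register's variables is due, nature moves the token to a child, and the label of that child becomes the variable's value.

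Let $W$ be the total number of nodes in the registers and let $q=\max\{\nu,m,2\}$. A game is *plain* if each register is a root with two leaves labeled 0 and 1. Plain games are quantified Boolean formulas.

**Proposition 5.** *Fix a rational $\delta\in(0,1)$, a radius $\beta>0$ and an integer $k\ge7$. From a formula game one can construct, in time polynomial in $q$ and $W$, an RMAB instance with initial state $s$ and the properties below. The instance can be taken in the free-choice model or, if the game is plain, in the entropy model. Implied constants depend only on $\delta$, $\beta$ and $k$.*

*(i) The costs lie in $[1,K]$, with $\ln K=O(q^{k+4})$.*

*(ii) If the controller has a winning strategy, then $V(s)=O(q^4)$. Otherwise $V(s)\ge0.9\,q^{k-2}$.*

*(iii) Suppose that $V^\pi(s)\le q^{k-2}/10$, and let $\xi_{\ell+1}$ be the controller's first variable. Given any first $\ell$ moves of nature, a randomized procedure with polynomially many steps and calls to $\pi$ returns a value for $\xi_{\ell+1}$. With probability at least $4/5$, this value leaves the controller in a winning position.*

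### 5.2 The Reduction

The idea is as follows. The controller announces a value for each of its variables through the order in which it runs a group of arms. If a clause ends up false, nature has learned enough, early enough, to align the arms at many gates, and each aligned gate is expensive. If all clauses are true, nature can align only a few gates.

*Proof of Proposition 5.* Write $[n]=\{1,\dots,n\}$, and let $h=k^2$ and $H=q^{k-2}$. There is one arm for each register. For each variable of the controller there is a *group* of $h$ arms, numbered $1,\dots,h$. Thus $N\le h\nu$.

A *label* is a tuple

$$(c,u,v_1,v_2,v_3,A_1,A_2,A_3),$$

where $c$ is a clause, $u\in[H]$, each $v_\rho\in[q]$, and each $A_\rho$ is a $k$-element subset of $[h]$. Number the labels $\nu+2,\dots,J$, so that $H\le J=O(q^{k+2})$. Let $r=\lceil\log_2(J\nu h^2)\rceil$.

*Draws and choices.* Let $d$ be a fixed power of two with $\ln d\ge2(\beta+\ln2)$. A *draw* takes $r$ pulls and produces a string in $[d]^r$, one symbol per pull. In the free-choice model each symbol is uniform. In the entropy model its point estimate is uniform. The entropy of a distribution $p$ on $[d]$ is at most $\ln2+(1-p(j))\ln d$ for each $j$. Hence every admissible $p$ has $p(j)\ln d-\ln2\le\beta$, and so $p(j)\le1/2$. In either model, whatever nature does, a draw equals a string fixed before it starts with probability at most $2^{-r}$.

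A *choice* lets nature select an outcome. In the free-choice model it takes one pull. In the entropy model it is made bit by bit. Each bit is the majority of an odd number of steps with point estimate $(1/2,1/2)$, tallied by a counter that is then erased. Nature can bias each step toward its intended bit by a fixed dyadic amount that depends only on $\beta$. The construction uses $O(q\log q)$ chosen bits in total. By Hoeffding's inequality, $O(\log q)$ steps per bit ensure that all choices come out as intended with probability at least $9/10$.

*A table with few agreements.* Let $X$ be the set of $h$-tuples of strings in $[d]^r$. Then $|X|\le q^{c_0}$ for a constant integer $c_0$. Put $\kappa=c_0k+1$. We need a table $f:X\times[H]\to[q]$ such that, for all distinct $x_1,\dots,x_k\in X$,

$$\big|\{u\in[H]:f(x_1,u)=\dots=f(x_k,u)\}\big|<\kappa.\tag{5}$$

For a uniformly random table, the expected number of ways to select $k$ rows and $\kappa$ columns on which those rows agree is at most

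$$q^{c_0k}H^\kappa q^{-(k-1)\kappa}=q^{c_0k-\kappa}<1.$$

This expectation is a sum of polynomially many terms, each easy to compute when some entries are fixed. We fix the entries one at a time without increasing the conditional expectation. This yields a table satisfying (5) in polynomial time.

*Moves.* There are $\nu+1$ stages.

- If $\xi_i$ belongs to a register, then in stage $i$ nature makes a choice on that register's arm, which moves the token.
- If $\xi_i$ belongs to the controller, then in stage $i$ each arm $a$ of its group first draws a string $z_a$. Nature then chooses an *early vector* $w_a\in X$ on that arm, and the coordinate $w_a(a)$ is overwritten with $z_a$.
- In stage $\nu+1$, nature chooses a *late vector* $x_a\in X$ on each arm $a$ of each group.

We omit the group from the notation. Choose an integer $D=O(\log^2q)$ such that $\delta^D\le1/(JN)$ and each arm's moves in each stage take fewer than $D$ pulls. The moves of stage $i$ take place at local times strictly between $2(i-1)D$ and $(2i-1)D$. All other transitions are deterministic, and hence unambiguous in both models.

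*Gates and vetoes.* Every arm has gates $1,\dots,J$, and gate $j$ has surcharge $\delta^{-2jDN}$. Gate $j$ is the pull at local time $2jD$, unless the arm *vetoes* $j$, in which case it is the pull at local time $(2j+1)D$.

Gates $1,\dots,\nu+1$ are never vetoed. The vetoes of a label $(c,u,v_1,v_2,v_3,A_1,A_2,A_3)$ are those produced by the following rule for $\rho=1,2,3$. Consider literal $\rho$ of clause $c$.

- If its variable belongs to a register, that register's arm vetoes when the literal is true.
- If its variable belongs to the controller, list $A_\rho$ in decreasing order for a positive literal and in increasing order for a negative literal. Arm $a\in A_\rho$ of the variable's group vetoes unless both of the following hold:

$$f(x_a,u)=v_\rho,\tag{6}$$

$$x_a(a')=w_a(a')\quad\text{for }a'=a\text{ and for every }a'\text{ listed before }a.\tag{7}$$

Each veto depends only on the vetoing arm's own outcomes. An arm stores its local time, a counter, and either a tree node or $O(\log q)$ bits. The instance can therefore be built in polynomial time. Since $K=1+\delta^{-2JDN}$, we have $\ln K=O(q^{k+3}\log^2q)$, which proves (i).

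Claim 1: If the controller has a winning strategy, then $V(s)=O(q^4)$.

The policy works in rounds. In round $j=1,\dots,J$ it brings the arms to gate $j$, finishing with one arm before starting the next. After round $J$ it pulls one arm forever. Stage $i$ takes place during round $i$. If $\xi_i$ is the controller's variable, the policy obtains its value from the winning strategy. In round $i$ it runs that variable's group in increasing order for true and in decreasing order for false.

The first pull of a gate $j$ occurs in period $2jDN$ if no arm vetoes $j$, and at least $D$ periods later otherwise. Every arm is pulled at least $D$ times per round, so all other pulls of a gate $j$ occur in period $2jDN+D$ or later. If $M$ is the number of labels that no arm vetoes, the total cost is at most

$$\frac1{1-\delta}+(\nu+1)+M+JN\delta^D.\tag{8}$$

Call the history *lucky* if $w_a(a')=z_{a'}$ for two arms of some group such that $a$ was run before $a'$ in that group's stage. In this situation $w_a$ is fixed before the draw of $z_{a'}$ begins. The probability of a lucky history is therefore at most $\nu h^22^{-r}\le1/J$.

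Suppose the history is not lucky, and fix $c,A_1,A_2,A_3$. Some literal $\rho$ of $c$ is true. If its variable belongs to a register, all the corresponding labels are vetoed. Otherwise the arms of $A_\rho$ were run in the reverse of their listed order. If one of the corresponding labels has no veto, then (7) holds for all these arms. For $a'$ listed before $a$ we then have

$$x_a(a')=w_a(a')\ne z_{a'}=x_{a'}(a').$$

The $k$ late vectors are thus distinct. By (5) and (6), fewer than $\kappa$ values of $u$ can occur in such a label.

It follows that $M\le m\binom hk^3q^3\kappa=O(q^4)$ unless the history is lucky. Lucky histories add at most 1 to $\mathbb EM$, so (8) proves the claim.

We now consider an arbitrary policy. Call a history *orderly* if, for each $i\le\nu+1$, all local times are at least $(2i-1)D$ when a gate $i$ is first pulled. In an orderly history, each stage is complete on all arms before the next stage begins on any arm.

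From an orderly history we read an assignment. A register's variable has the value stored in its arm. For a variable of the controller, list the $h$ arms of its group in the order in which their draws were completed. The variable is true if this list contains an increasing subsequence of length $k$, and false otherwise. Any sequence of more than $(k-1)^2$ distinct numbers has a monotone subsequence of length $k$ (Erdős and Szekeres [6]). So if the variable is false, the list contains a decreasing subsequence of length $k$.

Given a strategy $\sigma$ of nature in the formula game, define a strategy $\hat\sigma$ in the RMAB by the following intended choices. Tokens move according to $\sigma$. Once $z_a$ is drawn, nature chooses $w_a(a')=z_{a'}$ for every $a'$ in the group whose draw is complete, and fills the other coordinates with a fixed string. Every late vector in a group is that group's tuple $(z_1,\dots,z_h)$. Draws are left uniform. If the history ceases to be orderly, the remaining intentions are arbitrary. Let $E$ be the event that all choices come out as intended, so that $\mathbb P(E)\ge9/10$.

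Claim 2: Against $\hat\sigma$ and on the event $E$, the discounted cost is at least $H$ unless the history is orderly and its assignment satisfies $\varphi$.

Some arm is pulled infinitely often, so for every $j$ some gate $j$ is eventually pulled. If the history is not orderly, then for some $i\le\nu+1$ the first pull of a gate $i$ occurs before period $2iDN-D$. Its discounted surcharge is at least $\delta^{-D}\ge H$.

Now suppose the history is orderly and clause $c$ is false. We choose $A_1,A_2,A_3$ and, for each $u\in[H]$, values $v_1,v_2,v_3$ that produce no veto.

If literal $\rho$ belongs to a register, it is false and causes no veto, so $A_\rho$ and $v_\rho$ can be arbitrary. If it belongs to the controller, take for $A_\rho$ the monotone subsequence found above. It is decreasing if the literal is positive and increasing if the literal is negative, since the literal is false. The listed order of $A_\rho$ is therefore the order in which its draws were completed. Hence $w_a(a')=z_{a'}=x_a(a')$ for every pair in (7). With $v_\rho=f((z_1,\dots,z_h),u)$, condition (6) holds as well.

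This gives $H$ labels $j$ without a veto. For each of them, the first pull of a gate $j$ occurs no later than period $2jDN$ and has discounted surcharge at least 1. This proves the claim.

If the controller has no winning strategy, nature has a winning strategy $\sigma$. Claim 2 then gives $V(s)\ge0.9H$, and together with Claim 1 this proves (ii).

For (iii), let $\sigma$ make the given $\ell$ moves and afterwards follow a winning strategy if nature has one. Simulate $\pi$ against $\hat\sigma$ until a gate $\ell+1$ is first pulled. This takes at most $2(\ell+1)DN+1$ pulls and uses only the given moves of $\sigma$. Return the value read for $\xi_{\ell+1}$, or an arbitrary value if the history is already not orderly.

Suppose that $E$ occurs and the returned value does not leave the controller in a winning position. Then the complete history is either not orderly or falsifies $\varphi$, so its cost is at least $H$. By Markov's inequality, the procedure errs with probability at most $1/10+V^\pi(s)/H\le1/5$. ■

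### 5.3 Hardness of Improving on the Robust Index

We can now state the main result. The *randomized exponential time hypothesis* (see [8]) asserts that 3-SAT with $\mu$ clauses has no bounded-error randomized algorithm with running time $2^{o(\mu)}$.

**Proposition 6.** *Fix $\epsilon\in(0,1)$, $\alpha_0\ge1$, a rational $\delta\in(0,1)$ and $\beta>0$. Consider instances with discount factor $\delta$ and costs in $[1,K]$, and let*

$$\alpha=\alpha_0(1+\ln K)^{1-\epsilon}.$$

*(a) In the entropy model with radius $\beta$, it is PSPACE-hard to compute a number in $[V(s),\alpha V(s)]$.*

*(b) In the same model, no polynomial-time policy has ratio $\alpha$ on all instances, unless PSPACE = BPP. Moreover, unless PSPACE $\subseteq$ P/poly, there is a sequence of instances on which policies of ratio $\alpha$ cannot be implemented by randomized circuits of size polynomial in the length of the instance and the history.*

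*(c) In the free-choice model, under the randomized exponential time hypothesis, no polynomial-time policy has ratio $\alpha$ on all instances in which $K$ is at most the total number of arm states.*

The second statement in (b) allows unlimited computation in the design of the policy.

*Proof.* Take an integer $k\ge10/\epsilon$, so that $(k+4)(1-\epsilon)<k-6$. By Proposition 5(i) and (ii), for all large $q$, if the controller has a winning strategy then

$$\alpha V(s)\le q^{k-2}/10.\tag{9}$$

(a) Deciding the winner of a plain formula game is PSPACE-complete [13], and dummy variables make $q$ as large as needed. By (9) and Proposition 5(ii), a number in $[V(s),\alpha V(s)]$ identifies the winner.

(b) Let $\chi$ be the indicator function of a PSPACE-complete language. For each input length $n$, the construction of [13], with the input bits left as free variables, gives in polynomial time a quantified formula that is true exactly when $b=\chi(y_1,\dots,y_n)$. We may take it to be in prenex form with three literals per clause (see [1]).

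Consider the plain game in which nature sets $y$, the controller sets $b$, and the players then play out the quantifiers. The controller has a winning strategy, and its only winning reply to $y$ is $b=\chi(y)$. By (9) and Proposition 5(iii), for large $n$ any policy of ratio $\alpha$ on the corresponding instance lets us compute $\chi(y)$ with probability at least $4/5$, for every $y\in\{0,1\}^n$.

A polynomial-time policy thus puts the language in BPP. The instance depends only on $n$, so polynomial-size circuits for the policy give bounded-error polynomial-size circuits for $\chi$. This puts the language in P/poly [1].

(c) Let $\psi_0$ and $\psi_1$ be 3-SAT formulas with at most $\mu$ clauses each, whose variables are named by strings of $l=\lceil\log_2(3\mu)\rceil$ bits. Split each formula into $l$ blocks of at most $\lceil\mu/l\rceil$ clauses. Consider the following game with $l$ registers.

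1. The controller sets a bit $b$.
2. Each register $a$ selects a bit $b_a$ and an assignment to the variables in block $a$ of $\psi_{b_a}$. The assignment is stored in the token's position. The register's two game variables report $b_a$ and whether the block is satisfied.
3. The controller sets $l$ bits, which name a variable.
4. Each register sets $l$ bits freely. It then reports whether the variable named by its own bits occurs in its block and, if so, the stored value.

The controller wins if any of the following occurs: some $b_a$ differs from $b$; some block is unsatisfied; some register's $l$ bits differ from the controller's; or two registers report conflicting values. This condition has a circuit of size $O(l^2)$. We express it by $O(l^2)$ clauses, letting the controller set one auxiliary variable per circuit gate at the end.

If $\psi_b$ is satisfiable, nature wins by using one satisfying assignment throughout and copying the controller's bits. If $\psi_b$ is unsatisfiable, any assignments satisfying all its blocks must conflict on some variable, and the controller wins by naming it. So $b$ is a winning move exactly when $\psi_b$ is unsatisfiable.

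Here $q=\Theta(\log^2\mu)$ and $W=2^{O(\mu/\log\mu)}$. The instance of Proposition 5 has size $2^{o(\mu)}$ and $\ln K=(\log\mu)^{O(1)}$. We add unreachable states until there are at least $K$ states, and the size remains $2^{o(\mu)}$.

Suppose a policy as in (c) exists. By (9), Proposition 5(iii) and a majority vote, we obtain a procedure with running time $2^{o(\mu)}$ that returns a bit $b$. Whenever at least one of $\psi_0,\psi_1$ is unsatisfiable, $\psi_b$ is unsatisfiable with probability at least $1-1/(10\mu)$.

Given a formula $\psi$ with $\mu$ clauses, apply the procedure to the two restrictions $\psi_0,\psi_1$ obtained by fixing its first variable, and continue with $\psi_{1-b}$. If $\psi$ is satisfiable, then with probability at least $7/10$ all of the at most $3\mu$ steps preserve satisfiability. Checking the final assignment decides 3-SAT in randomized time $2^{o(\mu)}$, contrary to the hypothesis. ■

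We close this section with a remark on the source of the difficulty. Suppose each arm has its own adversary, who observes only that arm. The cost sequences of the arms can then be generated in advance. Let $T(g)$ be the sum over arms of the number of pulls that precede the arm's first cost above $g$. Every policy pays a cost above $g$ by period $T(g)$, so its discounted cost is at least $\int_0^\infty\delta^{T(g)}dg$. The myopic policy pays no cost above $g$ before period $T(g)$, so its discounted cost is at most $(1-\delta)^{-1}\int_0^\infty\delta^{T(g)}dg$. With $\delta=1/2$, for example, the myopic policy has ratio 2 in that model. For fixed $\delta$, the hardness in Proposition 6 therefore comes from nature's ability to coordinate the arms, the same assumption that yields the Bellman equation (1).

## 6. Conclusion

For costs in $[1,K]$, the robust Gittins index policy is within a factor $1+\ln K$ of optimal. For each fixed discount factor, this guarantee is the best possible among priority rules up to a constant factor. Unless PSPACE = BPP, no polynomial-time policy can lower the exponent of $\ln K$. These are worst-case statements about costs. They do not give a ratio for rewards, and they are consistent with the much smaller gaps reported in [3] for project selection.

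Several questions remain. We have not determined the best leading constant for the RI policy, and Proposition 6 leaves room for a ratio such as $\ln K/\ln\ln K$. Our hardness result for the entropy model uses exponentially large costs, whereas the version with small costs is proved only for the free-choice model. Finally, when each arm has its own adversary and $\delta$ is close to one, we do not know the best cost guarantee that an efficient policy can achieve.
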